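\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\sig}{\sigma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{assm}{Assumption}

\title{Learning Non-Linear Symmetries in Unlabeled Data:\\ A Smoothness Threshold and Optimal Rates for Generic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

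\begin{document}

\maketitle

\begin{abstract}
A positive H\"older density on $\R^d$, $d\ge2$, is preserved by infinitely many non-linear maps, which suggests that non-linear symmetries cannot be learned from unlabeled data. We show that this depends on how smooth the symmetry is compared with the density. We consider a finite group acting orthogonally in the coordinates of an unknown, worst-case $C^\beta$ diffeomorphism. The invariant density is positive, has non-integer H\"older regularity $\al$, and is made generic by an arbitrarily small random perturbation at all scales. If $\beta\le\al+1$, the orbits of a non-trivial group are not identifiable. If $\beta>\al+1$, then almost surely the group elements are the only $C^\beta$ maps preserving the density, even locally. Throughout this range, and in fixed dimension, we estimate the orbits from $n$ samples with error $n^{-\gamma}\log^2 n$ for an explicit $\gamma$. We prove that this exponent is optimal when the group is non-trivial and the unperturbed density is smooth. The estimator matches local moments, and needs the smoothness parameters but not the group. The exponent has three regimes, and exceeds $1/2$ when $\al<1$ and $\beta$ is large.
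\end{abstract}

\section{Introduction}
Knowing a symmetry of a distribution lets us turn each data point into several. Hagemeyer \cite{Hag22} proposed learning discrete symmetries for this purpose from unlabeled data, without a parametric model of the distribution. He showed how to look for orthogonal ones by matching moments when the covariance has distinct eigenvalues. He also pointed out that real symmetries are seldom linear, and suggested searching for them in the encoding of a non-linear generative model. We ask when such symmetries can be learned, and from how many samples.

The earlier work closest to this question falls into five groups:
\begin{enumerate}
\item Discovering symmetries inside a given family, such as linear maps \cite{Hag22, DNT22, YWDY23} or the subgroups of a known group \cite{STJJ26, SX26}.
\item Training an encoder together with a linear action on its latent space, as in \cite{YDWY24}.
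\item Showing that a distribution does not determine a non-linear map, because it has too many automorphisms. This is the standard obstruction in non-linear independent component analysis \cite{HP99} and in unpaired translation \cite{MAT20}. It was hypothesized in \cite{GWB18} that low complexity singles out the right map.
\item Removing that obstruction with labels \cite{SF24}, with Gaussian mixtures and piecewise affine maps \cite{KRRA22}, or with axis-aligned jumps in the latent density \cite{BALV24}. The last of these shares our starting point, which is that a smooth map cannot erase a singularity.
\item Estimating a map that is identified for some other reason, such as an optimal transport map \cite{HR21} or the deformation of an isotropic random field \cite{AC09}.
\end{enumerate}

We use no labels or paired examples, and we restrict the encoder only through its regularity. A finite group acts orthogonally on a latent space $\R^d$, $d\ge2$, and the encoder is an arbitrary $C^\beta$ diffeomorphism with bounded norms. The latent density is any positive invariant $C^\al$ density, with $\al$ not an integer, perturbed by a small random invariant \emph{texture} of the same regularity. The encoder may be chosen after the texture.

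Our first result (Theorem \ref{identify}) is that for $\beta>\al+1$, almost surely, the data have no $C^\beta$ symmetries except the true ones. This is sharp: for $\beta\le\al+1$, a theorem of Dacorogna and Moser supplies infinitely many false ones. Informally, a false symmetry has to use its Jacobian to repair the mismatch between two unrelated pieces of texture, and a $C^{\beta-1}$ Jacobian is too smooth to do so when $\beta-1>\al$.

Our second result (Theorems \ref{upper} and \ref{lower}) gives the rate for every $\beta>\al+1$. Let $\gamma=\min(\gamma_1,\gamma_2)$, where
\begin{equation}\label{gamma}
\gamma_1=\begin{cases}\dfrac{1}{2+\frac d\beta+\frac{2\al-2}{\beta-\al}} & \al>1,\\[4mm]
\dfrac{d+2}{(2\al+d)\left(2+\frac d\beta\right)} & \al<1,\end{cases}
\qquad\qquad
\gamma_2=\frac{2}{2+\frac d\beta+\frac{4\al+d-2}{\beta-\al}}.
\end{equation}
For fixed $d$ and known smoothness parameters, $n$ samples determine the orbits of all points of the unit ball to within $n^{-\gamma}\log^2n$. If the group is non-trivial and the unperturbed density is smooth, no estimator does better than a constant times $n^{-\gamma}$. As far as we know, neither the positive half of the threshold nor this rate has appeared before.

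As $\beta\to\infty$, the exponent tends to $1/2$ if $\al>1$, and to $\frac{d+2}{2(2\al+d)}>\frac12$ if $\al<1$. A smooth symmetry can therefore be learned long before the density can. For example, $d=10$, $\al=1/2$ and $\beta=20$ give $\gamma\approx0.44$, whereas the usual exponent for density estimation is $\al/(2\al+d)\approx0.045$.

Several of our tools are classical. Defining genericity by a small random perturbation is in the spirit of prevalence \cite{HSY92}. Our score is a local version of the maximum mean discrepancy \cite{GBR+12}, which is also used in \cite{Hag22}, and we debias it by splitting the sample, as is usual for quadratic functionals \cite{BR88}. The lower bound uses Le Cam's method with mixtures of bumps \cite{IS03}. That singularities can give rates faster than $n^{-1/2}$ is well known for location families \cite{IH81}.

\section{Basic Definitions}
Throughout, $d\ge2$, $\al>0$ is not an integer, $\beta>1$, and $G$ is a finite subgroup of $O(d)$. We write $B_r$ for the open ball of radius $r$ about the origin. For $s>0$, let $m$ be the largest integer less than $s$. The norm $\|F\|_{C^s}$ is the maximum of the sup norms of the derivatives of orders $0,\dots,m$ and the $(s-m)$-H\"older constant of the $m$th derivative. Matrices carry the operator norm.

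\begin{defn}
The \textbf{pullback} of a density $q$ by a $C^1$ map $F$ is $F^*q=(q\circ F)\,|\det DF|$. A diffeomorphism $\sig$ is a \textbf{symmetry} of $q$ if $\sig^*q=q$.
\end{defn}

This says that $\sig$ preserves the probability measure. We do not ask it to preserve volume.

\begin{assm}\label{encoder}
The data have density $p=\Psi^*q$, where $q$ is a $G$-invariant density. The \textbf{encoder} $\Psi$ is a diffeomorphism of $\R^d$ which satisfies, for some $M\ge2$,
\[
|\Psi(0)|\le M,\qquad \|D\Psi\|_{C^{\beta-1}}\le M,\qquad \sup\|(D\Psi)^{-1}\|\le M.
\]
\end{assm}

The maps $\sig_g=\Psi^{-1}\circ g\circ\Psi$ are then symmetries of $p$. What data augmentation requires is the \textbf{orbit} $\cO(x)=\{\sig_g(x):g\in G\}$, so we measure an estimate $\hat\cO$ by
\[
\err(\hat\cO)=\sup_{|x|\le1}d_H\big(\hat\cO(x),\cO(x)\big),
\]
where $d_H$ is the Hausdorff distance.

Some genericity is necessary, since a $G$-invariant density may happen to have a larger symmetry group. Fix a smooth, radial, non-zero function $\psi:\R^d\to[0,1]$ with compact support in $B_1$. For each $j\ge0$, fix a maximal family of points $y_{jk}$ such that the balls $gy_{jk}+B_{2^{-j}}$, indexed by all $k$ and all $g\in G$, are pairwise disjoint. We call these the balls of \textbf{level} $j$, and we define the invariant bumps
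\[
\psi_{jk}(y)=\sum_{g\in G}\psi\big(2^j(y-gy_{jk})\big).
\]

\begin{assm}\label{texture}
Let $q_0$ be any positive, $G$-invariant, locally $C^\al$ probability density, and let $0<\kappa\le(1-2^{-\al})/2$. Then $q=\la/\int\la$, where
\[
\la=q_0\Big(1+\sum_{j\ge0}f_j\Big),\qquad f_j=\kappa2^{-j\al}\sum_k\xi_{jk}\psi_{jk},
\]
and the $\xi_{jk}$ are independent and uniform on $[-1,1]$. The encoder may be any measurable function of $\xi$ that satisfies Assumption \ref{encoder}.
\end{assm}

Constants $c,C>0$ may change from line to line. They depend on $d,\al,\beta,M,G,q_0,\kappa$ and on fixed auxiliary functions, but never on $\xi$, $\Psi$, the sample size or the scales.

We record two facts. First, $\sum_j|f_j|\le1/2$, and $\|f_j\|_{C^s}\le C2^{j(s-\al)}$ for each fixed $s$. Hence $\int\la\in[1/2,3/2]$ and, since $\al$ is not an integer, $q$ is bounded in $C^\al$ on bounded sets, uniformly in $\xi$.

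Second, every ball of radius $C2^{-j}$ contains a ball of level $j$. To see this, let $S$ be the union of the subspaces fixed by the non-identity elements of $G$. The points of the orbit $Gy$ are at least $c\operatorname{dist}(y,S)$ apart, and every ball of radius $r$ contains a point at distance at least $cr$ from $S$. Taking $r$ to be a large multiple of $2^{-j}$, we find $y$ such that the images of $y+B_{2^{-j}}$ under $G$ are disjoint. By maximality, this ball meets a ball of level $j$, which then lies within $3\cdot2^{-j}$ of $y$.

\section{Non-Identifiability of Rough Symmetries}
We begin with what cannot be done. We use the theorem of Dacorogna and Moser \cite{DM90} in the following form. If $\al$ is not an integer and $q$ is positive and $C^\al$ on a closed ball, then there is a diffeomorphism $T$ of that ball, with $T$ and $T^{-1}$ of class $C^{\al+1}$, such that $q$ is the pullback of a constant by $T$.

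\begin{prop}\label{impossible}
Let $q$ be a positive, locally $C^\al$ density, and let $y,y'$ lie in an open ball $B$. Then $q$ has a $C^{\al+1}$ symmetry $\omega$ which is the identity outside $B$ and sends $y'$ to $y$. Consequently, if $G$ is non-trivial and $\beta\le\al+1$, then the orbits under Assumption \ref{encoder} (with $M$ unrestricted) are not determined by $p$, even when $q$ and $G$ are known.
\end{prop}
\begin{proof}
Since $d\ge2$, there are smooth divergence-free vector fields with arbitrarily small support and any prescribed value at a point. The orbits of the smooth, compactly supported, volume preserving diffeomorphisms of $B$ are therefore open, so these maps act transitively. Choose one of them, $\vartheta$, with $\vartheta(Ty')=Ty$, and put $\omega=T^{-1}\circ\vartheta\circ T$. This map preserves $q$ and is the identity near the boundary of $B$, so it extends by the identity.

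Now take $B$ disjoint from $gB$ for every $g\ne I$. The encoders $\Psi$ and $\omega\circ\Psi$ give the same $p$. Let $x=\Psi^{-1}(gy)$ with $g\ne I$. Passing from the first encoder to the second replaces the point $\Psi^{-1}(y)$ of $\cO(x)$ by $\Psi^{-1}(y')$.
\end{proof}

From here on we assume $\beta>\al+1$.

\section{Symmetries in Distributions}
To rule out false symmetries, we need statistics which respond to the texture but not to a smooth Jacobian. We will build them as expected values, so that they can later be estimated from a sample.

\subsection{Local Moments}
We use three scales: a window of radius $\ell$, a resolution $h$, and an accuracy $a$. They are related by
\begin{equation}\label{scales}
a=\ell^\beta,\qquad h=\ell^t,\qquad\text{for a fixed } t\in\Big[\frac{\beta}{\beta-\al},\,\beta\Big).
\end{equation}
This interval is non-empty exactly when $\beta>\al+1$. We always take $\ell$ sufficiently small. Then $a/h$ and $h/\ell$ are positive powers of $\ell$, and
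\begin{equation}\label{jacobian}
h^{\beta-1}\le a\,h^{\al-1}.
\end{equation}

Call a map $F:B_{2\ell}\to\R^d$ \textbf{$K$-tame} if $\|F\|_{C^\beta}\le K$ and $\|DF(0)^{-1}\|\le K$. From now on constants may also depend on $K$. Since $DF$ is nearly constant, a tame map is a bi-Lipschitz embedding, and its image contains $F(z)+B_{c\ell}$ for each $z\in B_\ell$. We write $\|F\|$ for the sup norm on $B_{2\ell}$.

Let $\cP_K$ be the set of $K$-tame polynomial maps of degree less than $\beta$ with coefficients in $a\Z$. It has at most $\ell^{-C}$ elements. By rounding a Taylor polynomial, we see that every $K$-tame map is within $Ca$ of an element of $\cP_{2K}$.

Fix a smooth non-zero function $\ph$, supported in $B_{1/2}$, which is orthogonal to all polynomials of degree less than $\beta$. A high derivative of a bump will do. Let $\cZ=2h\Z^d\cap B_\ell$, which has $N\asymp(\ell/h)^d$ points. For $z\in\cZ$, put $\ph_z(u)=h^{-d}\ph((u-z)/h)$. These functions have disjoint supports.

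\begin{defn}
The \textbf{local moments} of $q$ along a tame map $F$ form the vector $I(F)\in\R^\cZ$ given by
\[
I_z(F)=\int\ph_z\cdot F^*q=\int(\ph_z\circ F^{-1})\,q,
\]
where $\ph_z\circ F^{-1}$ is extended by zero.
\end{defn}

Note that $I(gF)=I(F)$ for $g\in G$. On $\R^\cZ$ we use the inner product $\lan b,b'\ran=N^{-1}\sum_zb_zb'_z$, its norm $|\cdot|_2$, and the maximum norm $|\cdot|_\infty$. We also write $\rho(\delta)=\min(1,\delta/h)$.

\begin{lemma}\label{stable}
Let $F,F'$ be $K$-tame with $\|F-F'\|\le\delta$, and let $z\in\cZ$.
\begin{enumerate}
\item The function $\ph_z\circ F^{-1}-\ph_z\circ F'^{-1}$ is bounded by $Ch^{-d}\rho(\delta)$, and is supported within $Ch$ of $\{F(z),F'(z)\}$.
\item If $\delta\ge a$, then $|I_z(F)-I_z(F')|\le Ch^\al\rho(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is clear if $\delta\ge h$. Otherwise both inverses are defined within $Ch$ of $F(z)$, where they differ by at most $C\delta$, and $\ph_z$ is $Ch^{-d-1}$-Lipschitz.

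For the second claim, let $P$ be the Taylor polynomial of $q$ at $F(z)$ of degree $\lfloor\al\rfloor$. Then $|q-P|\le Ch^\al$ within $Ch$ of $F(z)$. The functions $F^*P$ and $F'^*P$ are bounded in $C^{\beta-1}$. Since $\ph$ annihilates their Taylor polynomials, their integrals against $\ph_z$ are $O(h^{\beta-1})$, which is $O(h^\al a/h)$ by (\ref{jacobian}).

In particular $|I_z(F)|\le Ch^\al$ for every tame $F$, which settles the case $\delta\ge h$. If $\delta<h$, the remaining term is $\int(\ph_z\circ F^{-1}-\ph_z\circ F'^{-1})(q-P)$. This is $O(h^\al\delta/h)$ by the first claim.
\end{proof}

\subsection{Separating Maps Using Texture}
For a generic density, the bound in Lemma \ref{stable} can be reversed once we allow for $G$.

\begin{prop}\label{separate}
Let Assumption \ref{texture} hold, and fix $K$ and $t$. There are constants $c,C_0$ such that, for small $\ell$, the following holds with probability at least $1-\exp(-\ell^{-c})$. For all $K$-tame $F,F'$ with $\delta:=\min_{g\in G}\|gF'-F\|\ge C_0a$,
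\begin{equation}\label{sep}
|I(F)-I(F')|_2\ge c\,h^\al\rho(\delta).
\end{equation}
\end{prop}
\begin{proof}
We will show that (\ref{sep}) fails with probability at most $e^{-cN}$ for each fixed pair $F,F'\in\cP_{2K}$ with $\delta>0$. A union bound then covers all such pairs. Replacing general tame maps by nearby elements of $\cP_{2K}$ changes $\delta$ by at most $Ca$. By Lemma \ref{stable}, it changes the left side of (\ref{sep}) by at most $Ch^\al a/h$. Both errors are absorbed if $C_0$ is large, because $a/h\to0$.

\emph{Step 1: good points.} Let $D_g=gF'-F$. Call $z\in\cZ$ good if $|D_g(z)|\ge c\|D_g\|$ for every $g$, and both $F(z)$ and $F'(z)$ are at distance at least $c\ell$ from $S$. We claim that at least half of the points are good when $c$ is small.

The Remez inequality \cite{BG73} states that a real polynomial $D$ of degree $m$ satisfies $\sup_\Omega|D|\le(4d|\Omega|/|E|)^m\sup_E|D|$, for a convex body $\Omega$ and a subset $E$ of positive measure. So the fraction of $B_{2\ell}$ on which $|D_g|\le2c\|D_g\|$ tends to zero with $c$. Since $F$ and $F'$ are bi-Lipschitz, so does the fraction that they map within $2c\ell$ of $S$. Finally, $D_g$ has bounded degree, so it is $C\|D_g\|/\ell$-Lipschitz. As $h/\ell\to0$, the disjoint balls $z+B_h$ around the bad points lie in these small sets, which proves the claim.

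\emph{Step 2: the weight of a coefficient.} Fix a good $z$. The quantity
\[
Y_z=\big(I_z(F')-I_z(F)\big)\int\la
\]
is an affine function of $\xi$. Since $q_0$ is $G$-invariant, the weight of $\xi_{jk}$ in it is
\begin{equation}\label{weight}
\kappa2^{-j\al}\int\Theta(y)\,q_0(y)\,\psi\big(2^j(y-y_*)\big)\,dy,\qquad
\Theta=\sum_{g\in G}\Big(\ph_z\circ(gF')^{-1}-\ph_z\circ(gF)^{-1}\Big),
\end{equation}
where $y_*$ is any point of $Gy_{jk}$. We claim that, on some ball of radius $ch$, the function $\Theta$ has constant sign and satisfies $|\Theta|\ge ch^{-d}\rho(\delta)$.

Consider the points $y=F(z+hu)$ with $u\in B_1$. The orbits $GF(z)$ and $GF'(z)$ are each $c\ell$-separated. Hence the only terms of $\Theta$ which can be non-zero at these points are $\ph_z\circ F^{-1}$ and a single term $\ph_z\circ(gF')^{-1}$. If the latter is absent, then $h^d\Theta(y)=-\ph(u)$ and the claim follows.

If it is present, then $|D_g(z)|\le Ch$. Since $z$ is good, $\delta':=\|D_g\|$ satisfies $\delta\le\delta'\le Ch$. Put $H=gF'$, and define $w(u)$ by $H(z+hu+hw(u))=y$. Then $|w(u)|\le C\delta'/h$, and
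\[
h^d\Theta(y)=\ph(u+w(u))-\ph(u).
\]
The equation for $w$ can be written as $H(z+hu+hw)-H(z+hu)=-D_g(z+hu)$. Its left side is $hDH(z)w+O(h\delta')$, and its right side is $-D_g(z)+O(\delta'h/\ell)$. Therefore, uniformly in $u$,
\[
w(u)=w_0+o(|w_0|),\qquad w_0=-h^{-1}DH(z)^{-1}D_g(z),\qquad |w_0|\asymp\delta'/h\le C.
\]

Start at a maximizer of $|\ph|$ and take steps of $w_0$. We leave $B_{1/2}$ within $C/|w_0|$ steps, so one of the steps starting inside it changes $\ph$ by at least $c|w_0|$. The function $\ph(\cdot+w_0)-\ph$ is $C|w_0|$-Lipschitz. It therefore keeps its sign, and half of this size, on a ball of constant radius inside $B_1$. The error $o(|w_0|)$ does not affect this, and the claim follows because $F$ is bi-Lipschitz.

Fix a level $j$ with $2^{-j}$ a sufficiently small constant multiple of $h$, up to a factor of two. The ball in the claim then contains a ball of level $j$. By (\ref{weight}), some coefficient $\xi_{j,k(z)}$ has weight at least $ch^\al\rho(\delta)$ in $Y_z$, in absolute value.

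\emph{Step 3: independence.} Each coefficient of level $j$ appears in at most $C$ of the $Y_z$. Join two good points if the coefficient chosen for one of them appears in the variable of the other. This graph has at most $CN$ edges, so it has an independent set of size at least $cN$.

Condition on all coefficients except those chosen for this set. The corresponding $Y_z$ become independent, and each is uniform on an interval of length at least $ch^\al\rho(\delta)$. Each exceeds a quarter of that length in absolute value with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them do so, except with probability $e^{-cN}$. Since $\int\la\le3/2$, this gives (\ref{sep}).
\end{proof}

\subsection{Identifying the Group}
Letting the window shrink, we obtain our first main result.

\begin{thm}\label{identify}
Under Assumption \ref{texture}, the following holds almost surely. Let $U\subseteq\R^d$ be open and connected, and let $\sig:U\to\R^d$ be locally $C^\beta$ for some $\beta>\al+1$. If $\sig^*q=q$ on $U$, then $\sig$ is the restriction of an element of $G$.
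\end{thm}
\begin{proof}
Take $t=\beta/(\beta-\al)$ and $\ell=2^{-i}$. By the Borel--Cantelli lemma, almost surely, for every rational $\beta>\al+1$ and every integer $K$, the conclusion of Proposition \ref{separate} holds for all large $i$. By lowering $\beta$ we may assume that it is rational.

Fix $y\in U$, and let $F(u)=y+u$ and $F'(u)=\sig(y+u)$. Since $q>0$, the matrix $D\sig(y)$ is invertible, so both maps are $K$-tame for some $K$ and all small $\ell$. They have the same local moments. Hence for each large $i$ there is a $g\in G$ with $|\sig-g|\le C_0\ell^\beta$ on $y+B_{2\ell}$.

Some $g$ occurs infinitely often. Since $\beta>1$, this gives $\sig(y)=gy$ and $D\sig(y)=g$. Thus $D\sig$ is a continuous function from $U$ to the finite set $G$, so it is constant, and $g$ does not depend on $y$.
\end{proof}

\begin{coro}
Under Assumptions \ref{encoder} and \ref{texture} with $\beta>\al+1$, almost surely the locally $C^\beta$ symmetries of $p$ are exactly the maps $\sig_g$. More generally, if $p'=\Psi'^*q$ for a second such encoder, then the locally $C^\beta$ maps $\tau$ with $\tau^*p'=p$ are exactly the maps $\Psi'^{-1}\circ g\circ\Psi$.
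\end{coro}
\begin{proof}
Apply Theorem \ref{identify} to $\Psi'\circ\tau\circ\Psi^{-1}$.
\end{proof}

When $G$ is trivial, the second statement says that unpaired translation between the two distributions has a unique $C^\beta$ solution.

\section{Symmetries in Samples}
We now observe $n$ independent points with density $p$. Assumptions \ref{encoder} and \ref{texture} hold throughout this section. All statements are for sufficiently large $n$, and we write $L=\log n$.

\subsection{Choosing the Scales}
The following heuristic explains our choices, and is not used in the proofs. A bump of width $h$ has signal-to-noise ratio $s=nh^{2\al+d}$. If its height is known, it carries information $s/h^2$ about a displacement. When $s<1$ the height cannot be estimated, and this drops to $s^2/h^2$. The information per unit volume is therefore
\[
A_n(h)=\min\big(nh^{2\al-2},\ n^2h^{4\al+d-2}\big).
\]
To reach accuracy $a$ we can pool a window of radius $a^{1/\beta}$. We can only use resolutions which satisfy (\ref{jacobian}), since at coarser ones a Jacobian can hide the displacement.

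Accordingly, with $\gamma$ as in (\ref{gamma}), set
\[
a=n^{-\gamma},\qquad\ell=a^{1/\beta},\qquad h_*=a^{1/(\beta-\al)},
\]
and let $h$ maximize $A_n$ on $(0,h_*]$.

\begin{lemma}\label{balance}
These scales satisfy (\ref{scales}), and $a^2\ell^dA_n(h)=1$.
\end{lemma}
\begin{proof}
In all cases $a^2\ell^d\cdot n^2h_*^{4\al+d-2}=n^{2(1-\gamma/\gamma_2)}$. If $\al>1$, then $A_n$ is increasing, so $h=h_*$. Moreover $a^2\ell^d\cdot nh_*^{2\al-2}=n^{1-\gamma/\gamma_1}$, and the identity follows.

If $\al<1$, then $A_n$ increases up to $h_0=n^{-1/(2\al+d)}$ and decreases afterwards. So $h=\min(h_0,h_*)$, and $A_n(h)$ is the smaller of $A_n(h_0)$ and $n^2h_*^{4\al+d-2}$. Since $a^2\ell^dA_n(h_0)=n^{(2+d/\beta)(\gamma_1-\gamma)}$, the identity follows again.

In both cases $h$ is a fixed power of $n$, and (\ref{scales}) amounts to $a<h\le h_*$. We have $h_*>a$ because $\beta-\al>1$. If $h=h_0$, then $\gamma=\gamma_1>1/(2\al+d)$, so $h_0>a$.
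\end{proof}

Put $\ep=a/h$ and $\nu=nh^d$. By Lemma \ref{balance},
\begin{equation}\label{snr}
\frac1{\sqrt{N\nu}}\le Ch^\al\ep,\qquad\frac1{\nu\sqrt N}\le Ch^{2\al}\ep.
\end{equation}
In particular $N\nu$, $N\nu^2$ and $1/\ep$ are all at least $n^c$.

\subsection{Matching Local Moments}\label{estimator}
Given $|x|\le1$, first round $x$ to the grid $a\Z^d$. This moves its orbit by at most $Ca$. Let $\iota(u)=x+u$, and choose $K=K(d,\beta,M)$ such that all the maps $\sig_g\circ\iota$ are $(K/2)$-tame.

Split the sample into halves $\mathcal D_1$ and $\mathcal D_2$. For $\tau\in\cP_K$, we compare the sample near $x$ with the sample near $\tau(0)$ by setting
\[
\hat\Delta_i(\tau)_z=\frac1{|\mathcal D_i|}\sum_{X\in\mathcal D_i}\Big(\ph_z(\tau^{-1}X)-\ph_z(\iota^{-1}X)\Big),
\qquad
Q(\tau)=h^{-2\al}\lan\hat\Delta_1(\tau),\hat\Delta_2(\tau)\ran.
\]
We \textbf{accept} $\tau$ if
\begin{enumerate}
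\item $Q(\tau)\le\ep L^2$, and
\item $Q(\tau)\le Q(\tau')$ for every $\tau'\in\cP_K$ with $\|\tau'-\tau\|\le h$.
\end{enumerate}
The estimate is $\hat\cO(x)=\{\tau(0):\tau\text{ is accepted}\}$. This is a search over $n^{O(1)}$ candidates, and it uses only $d$, $\al$, $\beta$ and $M$.

\subsection{Upper Bound}
Condition on $\xi$. The mean of $\hat\Delta_i(\tau)$ is $\Delta(\tau)=I(\Psi\circ\tau)-I(\Psi\circ\iota)$. Writing $e_i=\hat\Delta_i-\Delta$ and $R=\lan e_1,e_2\ran$, we have
\begin{equation}\label{expand}
h^{2\al}Q=|\Delta|_2^2+\lan\Delta,e_1+e_2\ran+R.
\end{equation}
The term $R$ can be much larger than the signal of a displacement by $a$. What saves us is that it nearly cancels between nearby candidates.

\begin{lemma}\label{noise}
With probability at least $1-n^{-2}$, for all grid points $x$ used above and all $\tau,\tau'\in\cP_K$,
\begin{gather*}
|\lan\Delta(\tau),e_i(\tau)\ran|\le C|\Delta(\tau)|_\infty h^\al\ep\sqrt L,\qquad |R(\tau)|\le Ch^{2\al}\ep L^{3/2},\\
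|R(\tau)-R(\tau')|\le Ch^{2\al}\ep L^{3/2}\rho(\|\tau-\tau'\|).
\end{gather*}
\end{lemma}
\begin{proof}
Each bound below can be made to fail with probability at most any fixed negative power of $n$, by enlarging $C$. This pays for the union bound.

Let $\tau,\tau'\in\cP_K\cup\{\iota\}$, and put $E=e_i(\tau)-e_i(\tau')$ and $\rho=\rho(\|\tau-\tau'\|)$. Then $E_z$ is the centered sample mean of $\chi_z=\ph_z\circ\tau^{-1}-\ph_z\circ\tau'^{-1}$. By Lemma \ref{stable}, $|\chi_z|\le C\rho h^{-d}$, and the support of $\chi_z$ has probability at most $Ch^d$. Each point lies in at most two of these supports.

For a fixed $b\in\R^\cZ$, the variable $N^{-1}\sum_zb_z\chi_z(X)$ therefore has variance at most $C\rho^2|b|_2^2/(Nh^d)$, and is bounded by $C\rho|b|_\infty/(Nh^d)$. Bernstein's inequality gives
\begin{equation}\label{bernstein}
|\lan b,E\ran|\le C\rho\left(|b|_2\sqrt{\frac L{N\nu}}+|b|_\infty\frac L{N\nu}\right).
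\end{equation}
Taking $\tau'=\iota$ and $b=\Delta(\tau)$, and using (\ref{snr}), proves the first claim.

Bernstein's inequality in a single coordinate gives $|E|_\infty\le C\rho L(\nu^{-1/2}+\nu^{-1})$. Also, at most $CN\nu$ sample points fall in the supports of the $\chi_z$, so $N^{-1}\sum_z|E_z|\le C\rho$. Using $|E|_2\le|E|_\infty$ when $\nu\ge1$, and $|E|_2^2\le C\rho|E|_\infty$ when $\nu<1$, we obtain $|E|_2\le C\rho L/\sqrt\nu$ in both cases.

Now let $E'$ be a difference of the same kind from the other half of the sample, with parameter $\rho'$. It is independent of $E$, so we may take $b=E'$ in (\ref{bernstein}):
\[
|\lan E',E\ran|\le\frac{C\rho\rho'}{\nu\sqrt N}\left(L^{3/2}+\frac{L^2}{\sqrt{N\nu}}+\frac{L^2}{\sqrt{N\nu^2}}\right)\le C\rho\rho'h^{2\al}\ep L^{3/2}.
\]
Since $e_i(\iota)=0$, this bounds $R(\tau)$. It also bounds both terms in
\[
R(\tau)-R(\tau')=\lan e_1(\tau)-e_1(\tau'),e_2(\tau)\ran+\lan e_1(\tau'),e_2(\tau)-e_2(\tau')\ran.\qedhere
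\]
\end{proof}

\begin{thm}\label{upper}
Let Assumptions \ref{encoder} and \ref{texture} hold with $\beta>\al+1$. For all large $n$, however the encoder is chosen, the estimator of Subsection \ref{estimator} satisfies
\[
\err(\hat\cO)\le n^{-\gamma}\log^2n
\]
with probability at least $1-1/n$ over the texture and the sample.
\end{thm}
\begin{proof}
The maps $\Psi\circ\tau$ and $\Psi\circ\iota$ are $K'$-tame for a constant $K'$. We work on the events of Proposition \ref{separate} (for $K'$) and Lemma \ref{noise}.

For each $g$, choose $\tau_g\in\cP_K$ within $Ca$ of $\sig_g\circ\iota$. These maps are at least $c\ell$ apart, because $\Psi$ is bi-Lipschitz and the image of $\Psi\circ\iota$ contains a ball of radius $c\ell$.

For $\tau\in\cP_K$, let $\delta=\min_g\|\tau-\tau_g\|$ and $\rho=\rho(\delta)$. Up to constant factors and an additive $Ca$, the number $\delta$ equals $\min_g\|\Psi\circ\tau-g\circ\Psi\circ\iota\|$. So Lemma \ref{stable} and Proposition \ref{separate} give
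\[
|\Delta(\tau)|_\infty\le Ch^\al(\rho+\ep),\qquad\text{and}\qquad|\Delta(\tau)|_2\ge ch^\al\rho\quad\text{if }\delta\ge Ca.
\]
Substituting these bounds and Lemma \ref{noise} into (\ref{expand}), we get
\begin{equation}\label{coarse}
Q(\tau)\ge c\rho^2-C\ep L^{3/2},\qquad Q(\tau_g)\le C\ep L^{3/2}.
\end{equation}
If $\tau_g$ is the closest to $\tau$ and $\delta\ge aL^2/2$, then $\rho\ge\ep L^2/2$, and the last bound of Lemma \ref{noise} gives
\begin{equation}\label{fine}
Q(\tau)-Q(\tau_g)\ge c\rho^2-C\rho\ep L^{3/2}>0.
\end{equation}

Suppose that $\tau$ is accepted. The first condition and (\ref{coarse}) force $\rho=o(1)$, so the closest $\tau_g$ is within $h$ of $\tau$. The second condition and (\ref{fine}) then force $\delta<aL^2/2$.

Conversely, fix $g$, and let $\tau$ minimize $Q$ among the candidates within $2h$ of $\tau_g$. Since $h=o(\ell)$, the map $\tau_g$ is the closest to $\tau$, so $\|\tau-\tau_g\|<aL^2/2\le h$ by (\ref{fine}). Hence $\tau$ satisfies the second condition. It satisfies the first by (\ref{coarse}).

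So $\hat\cO(x)$ is within Hausdorff distance $aL^2/2$ of $\{\tau_g(0):g\in G\}$. That set is within $Ca$ of the orbit of the original point.
\end{proof}

If $G$ has order two, the point of $\hat\cO(x)$ farthest from $x$ estimates the value of the involution at $x$, with at most three times this error.

\subsection{Lower Bound}
To show that the exponent is optimal, we will displace one window by a flow which preserves the coarse texture exactly. The following lemma controls how much the fine texture reveals.

\begin{lemma}\label{poisson}
Let $b$ be positive and integrable on a bounded set $\Omega$. For $1\le k\le m$ and $t\in[0,T]$, let $u_{k,t}$ be a function on $\Omega$, continuously differentiable in $t$, whose integral does not depend on $t$. Suppose that for each $t$ there are disjoint sets $U_k$, outside which $u_{k,t}$ and $\partial_tu_{k,t}$ vanish, such that
\[
\int_{U_k}b\le V,\qquad|u_{k,t}|\le\eta b,\qquad|\partial_tu_{k,t}|\le\eta'b,
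\]
where $\eta\le1/2$. Let $P_t$ be the law of a Poisson process with intensity $b+\sum_k\xi_ku_{k,t}$, averaged over independent $\xi_k$ uniform on $[-1,1]$. Then
\[
\TV(P_0,P_T)\le CT\sqrt{mV\eta'^2\min(1,V\eta^2)}.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, the total variation distance is at most the integral over $t$ of the square root of the Fisher information.

Fix $t$, and let $\E_b$ denote expectation for the process with intensity $b$. Given $\xi$, the likelihood ratio is the product over $k$ of
\[
\Lambda_k=\exp\Big(-\xi_k\int u_{k,t}\Big)\prod_{Y\in U_k}\Big(1+\xi_k\frac{u_{k,t}(Y)}{b(Y)}\Big),
\]
where $Y$ runs over the observed points. Write a dot for the derivative in $t$ with the sets $U_k$ held fixed, and a bar for the average over $\xi_k$. The score of $P_t$ is $\sum_k\dot{\bar\Lambda}_k/\bar\Lambda_k$. Under $P_t$ these terms are independent and centered, so the Fisher information is $\sum_k\E_b[\dot{\bar\Lambda}_k^2/\bar\Lambda_k]$. We bound one term, and drop the subscripts.

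By convexity, it is at most the information when $\xi$ is observed, which is
\[
\E_\xi\int\frac{\xi^2\dot u^2}{b+\xi u}\le2V\eta'^2.
\]

Now suppose that $s:=V\eta^2\le1$. Let $J$ be the number of observed points in $U$, and let $\zeta=e^{\eta^2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\E\xi=0$, Jensen's inequality gives $\bar\Lambda\ge\zeta^{-J}$.

Let $\Lambda(w)$ be the likelihood ratio on $U$ of the intensity $b+w$. The exponential formula for Poisson processes gives
\[
\E_b\big[\zeta^J\Lambda(w)\Lambda(w')\big]=e^W,\qquad W=(\zeta-1)\int_U(b+w+w')+\zeta\int_U\frac{ww'}b.
\]
Take $w=\xi u$ and $w'=\xi'u$, where $\xi'$ is an independent copy of $\xi$. Differentiate in the directions $\xi\dot u$ and $\xi'\dot u$, and use $\int\dot u=0$. This yields
\[
\E_b\big[\dot{\bar\Lambda}^2/\bar\Lambda\big]\le\E_b\big[\zeta^J\dot{\bar\Lambda}^2\big]
=\E_{\xi,\xi'}\left[e^W\left(\zeta\xi\xi'\int\frac{\dot u^2}b+\Big(\zeta\xi\xi'\int\frac{u\dot u}b\Big)^2\right)\right].
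\]
We have $|W|\le Cs$ and $\E\xi\xi'=0$, so the first term contributes at most $CsV\eta'^2$. The second contributes at most $C(V\eta\eta')^2=CsV\eta'^2$.
\end{proof}

\begin{thm}\label{lower}
Let Assumptions \ref{encoder} and \ref{texture} hold with $\beta>\al+1$. Suppose that $G$ is non-trivial and $q_0$ is $C^\infty$. For all large $n$ and every estimator $\hat\cO$, there is a choice of encoder, as a function of $\xi$, for which
\[
\err(\hat\cO)\ge c\,n^{-\gamma}
\]
with probability at least $1/3$ over the texture and the sample. This holds even if the estimator knows $G$, $q_0$, $\kappa$ and the bumps $\psi_{jk}$.
\end{thm}
\begin{proof}
\emph{Step 1: two encoders.} Let $j_*$ be the least level with $2^{-j_*}\le h_*$, and write
\[
\la=\la_0+\sum_{j\ge j_*}r_j,\qquad\la_0=q_0\Big(1+\sum_{j<j_*}f_j\Big),\qquad r_j=q_0f_j.
\]
Fix $x_0\notin S$ with $|x_0|=1/2$. Fix a smooth divergence-free field $w$, supported in $B_1$, which equals the first basis vector near the origin. Define
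\[
v(y)=\frac{w\big((y-x_0)/\ell\big)}{\la_0(y)},
\]
and let $\Psi_t$ be its flow. Since $\dv(\la_0v)=0$, we have $\Psi_t^*\la_0=\la_0$. Note that $v$ depends only on the levels below $j_*$.

On $B_1$, the function $\la_0$ is bounded above and below, and $\|\la_0\|_{C^\beta}\le Ch_*^{\al-\beta}$. The usual product and quotient estimates in H\"older spaces give
\[
|v|\le C,\qquad\|Dv\|\le C/h_*,\qquad\|v\|_{C^\beta}\le C(\ell^{-\beta}+h_*^{\al-\beta})\le C/a.
\]
Let $T=c_0a$ for a small constant $c_0$. By Gronwall's inequality, $\|\Psi_t-\mathrm{id}\|_{C^\beta}\le Cc_0$ for $t\le T$. Thus both $\Psi_0=\mathrm{id}$ and $\Psi_T$ satisfy Assumption \ref{encoder}.

Take $g\ne I$, and consider the point $gx_0$, which the flow does not move. Its orbit under the first encoder is $Gx_0$. Under the second, $x_0$ is replaced by $\Psi_T^{-1}(x_0)$. Near $x_0$ the field $v$ has constant direction and size at least $c$, and $T=o(\ell)$. So the two orbits are at Hausdorff distance at least $cT$ for every $\xi$.

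\emph{Step 2: Poisson samples.} We compare Poisson processes with intensities $4n\la$ and $4n\Psi_T^*\la$, averaged over $\xi$. Each has at least $n$ points except with probability $e^{-cn}$, and $n$ of these points chosen at random form a sample from the corresponding data density. It therefore suffices to bound the total variation distance between these two mixtures.

We move one level at a time. For $j\ge j_*$ and $t\in[0,T]$, let
\[
\mu_{j,t}=\la_0+\sum_{j_*\le i<j}\Psi_T^*r_i+\Psi_t^*r_j+\sum_{i>j}r_i.
\]
Then $\mu_{j_*,0}=\la$ and $\mu_{j,T}=\mu_{j+1,0}$. Also $\mu_{j,0}\to\Psi_T^*\la$ in $L^1$, uniformly in $\xi$. The terms other than $\la_0$ have total size $O(h_*^\al q_0)$, so all these intensities are comparable to $q_0$.

\emph{Step 3: a single level.} Fix $j\ge j_*$. At most $m=C\ell^d2^{jd}$ of the bumps $\psi_{jk}$ meet $x_0+B_\ell$, and they are supported in $\Omega=B_1$. Condition on the coefficients of all other bumps, at all levels. By convexity, it is enough to bound the conditional distance. The process outside $\Omega$ now plays no role.

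Inside $\Omega$, the intensity $4n\mu_{j,t}$ has the form in Lemma \ref{poisson}, with $b\asymp n$ and
\[
u_{k,t}=4n\kappa2^{-j\al}\,\Psi_t^*(q_0\psi_{jk}).
\]
For each $t$ these functions have disjoint supports, each of volume at most $C2^{-jd}$. Moreover $\partial_tu_{k,t}=\Psi_t^*\dv(u_{k,0}v)$, and $\|Dv\|\le C2^j$. So we may take
\[
V=Cn2^{-jd},\qquad\eta=C2^{-j\al},\qquad\eta'=C2^{j(1-\al)}.
\]
The lemma bounds the cost of moving level $j$ by $CT\sqrt{\ell^dA_n(2^{-j})}$.

\emph{Step 4: summing the levels.} The exponents $2\al-2$ and $4\al+d-2$ are non-zero. Hence the numbers $A_n(2^{-j})$, $j\ge j_*$, decay geometrically as $2^{-j}$ moves away from $h$. By Lemma \ref{balance}, the total distance is at most
\[
CT\sum_{j\ge j_*}\sqrt{\ell^dA_n(2^{-j})}\le Cc_0\sqrt{a^2\ell^dA_n(h)}=Cc_0.
\]
Choose $c_0$ so that the laws of the two samples are within $1/3$ in total variation. Consider the test which picks the first encoder when $\hat\cO(gx_0)$ is at distance less than $cT/2$ from $Gx_0$. Its two error probabilities sum to at least $2/3$, and whenever it errs we have $\err(\hat\cO)\ge cT/2$.
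\end{proof}

\section{Further Directions}

\subsection{Labels}
The ratio of two class-conditional densities transforms without a Jacobian. This suggests that a second class with an independent texture should lower the threshold by at least one derivative. It would be useful to know the exact threshold and rate for each number of classes.

\subsection{Other Models of Genericity}
Our encoder is chosen after the texture, and the proof of Theorem \ref{lower} uses this freedom. Faster rates may be possible when the two are independent. We have also assumed that the smoothness parameters are known, and we have not determined the correct power of the logarithm.

\subsection{High Dimensions}
Our results are asymptotic in $n$ for fixed $d$. The constants, and the exponent in the number of candidates, grow quickly with $d$ and $\beta$, and we have run no experiments. For images, one would want a version on a low dimensional data manifold, with the search replaced by gradient descent. The proofs suggest using a kernel which ignores coarse scales, since that is where a Jacobian can imitate a symmetry.

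\subsection{Continuous Symmetries}
If $G$ has positive dimension, one can rotate each orbit by a different amount, so the smooth symmetry group is usually infinite dimensional. The orbits themselves may still be identifiable. We do not know the threshold or the rate in that case.

\end{document}
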